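\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{probA}{Problem 1}
\newtheorem*{probB}{Problem 1$'$}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\EE}{\mathcal E}
\newcommand{\UU}{\mathcal U}
\newcommand{\NN}{\mathcal N}
\newcommand{\CV}{\mathcal C_V}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\newcommand{\rp}[2]{(#1\,|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{Generic uniqueness for indefinite least squares\\ with several quadratic constraints}
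\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An indefinite least squares problem with $m$ quadratic equality constraints is studied in a complex
Hilbert space. Let $\kappa$ be the least number of negative squares of a nontrivial combination of the
constraint forms. If $m\le\max\{3,2\kappa\}$ and the infimum is always finite, then the solution exists,
is unique and varies analytically on an open and dense set of data. The condition is sharp for every $m$.
In particular, there is a problem with four constraints which is solvable for all data and has uncountably
many solutions for a dense set of data.
\end{abstract}

\section{Introduction}

A nonconvex quadratic program may have many solutions, but in finite dimension this is exceptional.
Consider the family of problems
\begin{alignat*}{2}
&\text{minimize}\quad && \ip{Ax}{x}-2\re\ip{x}{u}\\
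&\text{subject to}\quad && \ip{G_jx}{x}-2\re\ip{x}{b_j}+\beta_j=0,\qquad j=1,\dots,m,
\end{alignat*}
indexed by $u$, and suppose that the infimum is always finite. If $x$ varies in $\CC^n$, semialgebraic
geometry gives an open and dense set of vectors $u$ on which the solution is unique and analytic, see
\cite{DIL,LP}. In a Hilbert space, the general theorems of Stechkin \cite{St} and of Ekeland and Lebourg
\cite{EL} give uniqueness only on a residual set. This is much weaker, since the exceptional data may then
be dense. For nearest points in a typical compact set they are in fact dense \cite{Za}.

Gonzalez Zerbo, Maestripieri and Mart\'inez Per\'ia \cite{GMM} obtained an open and dense set in infinite
dimension, for indefinite least squares with one quadratic constraint. If that problem is solvable for all
data, then its solution is unique, up to the common nullspace of the operators, on an open and dense set of
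data \cite[Thm.~5.4]{GMM}. We ask how many constraints this theorem can bear.

Let $\HH$ be a complex Hilbert space and let $\KK,\EE_1,\dots,\EE_m$ be Krein spaces, with inner products
$[\cdot,\cdot]$ and adjoints denoted by $\#$. Throughout, $T:\HH\to\KK$ is bounded and injective with closed
range, and each $V_j:\HH\to\EE_j$ is bounded and surjective, with $V_j^\#V_j$ indefinite. Injectivity of $T$
is not required in \cite{GMM}, but it cannot be omitted for two constraints, see Remark~\ref{rem:kernel}.
Put $\EE=\EE_1\times\dots\times\EE_m$ and $Vx=(V_1x,\dots,V_mx)$.

\begin{probA}
For $(w,z)\in\KK\times\EE$, minimize $[Tx-w,Tx-w]$ subject to
\[
[V_jx-z_j,V_jx-z_j]=0,\qquad j=1,\dots,m.
\]
\end{probA}

Let $\CV=\{y\in\HH:[V_jy,V_jy]=0\text{ for all }j\}$. The second formulation used in \cite{GMM} becomes the
following.

\begin{probB}
For $(w,x_0)\in\KK\times\HH$, minimize $[Tx-w,Tx-w]$ over $x\in x_0+\CV$.
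\end{probB}

The two problems are equivalent when $m=1$. In general, Problem~1$'$ is the case of Problem~1 in which the $m$
quadrics have a common vertex. The answer to our question involves the number
\[
\kappa=\min_{\mu\in\RR^m\setminus\{0\}}\operatorname{ind}_-\Big(\sum_{j=1}^m\mu_jV_j^\#V_j\Big)
\in\{0,1,\dots,\infty\}.
\]
Here $\operatorname{ind}_-$ is the number of negative squares, that is, the supremum of the complex dimensions
of the negative subspaces. We prove that uniqueness on an open and dense set holds for Problem~1$'$, and for
Problem~1 with any fixed $z$, whenever
\begin{equation}\label{eq:main}
m\le\max\{3,\,2\kappa\}.
\end{equation}
We assume that the infimum is finite, but not that it is attained. For every $m\ge4$ we give a counterexample
with the largest value of $\kappa$ that violates \eqref{eq:main}.

The proof in \cite{GMM} relies on a normal equation with a positive semidefinite pencil, as does the later
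existence theory for one constraint \cite{GMM2}. Strong duality extends to two complex constraints \cite{BE}.
The Krein--\v Smul'jan theorem behind it was extended in \cite{GMM3} to two forms, and to more forms under a
strong indefiniteness assumption. Beyond two constraints a positive semidefinite pencil is not available in
general, and we work instead with the singular points of the feasible set. We use two classical ideas. One is
the index condition of Agrachev and Sarychev for openness and regular zeros of quadratic maps
\cite[Ch.~20]{AS}. The other is the rescaling at a singular point from the theory of $2$-regularity
\cite{Av,Ar}. We know of no earlier result giving uniqueness on an open and dense set for several indefinite
constraints in infinite dimension.

\medskip

Section~\ref{sec:prelim} collects the facts we need on value functions and on zeros of quadratic maps.
Section~\ref{sec:index} treats the case $m\le2\kappa$, where we show that the gradients of the constraints are
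independent at the generic solution.

Section~\ref{sec:three} treats the case $m\le3$, where all solutions may be singular. The main point is that
the singular solutions which persist under perturbation lie in finitely many analytic submanifolds of the
feasible set. The two cases are combined in Theorem~\ref{thm:main}.

Section~\ref{sec:sharp} contains the counterexamples, which are built from the trigonometric moment curve; see
Theorem~\ref{thm:sharp}. Finally, in Section~\ref{sec:indep} we let $z_1,\dots,z_m$ vary independently. For a
coercive problem the restriction on $m$ then disappears (Theorem~\ref{thm:indep}). Thus Problems~1 and 1$'$
first behave differently at four constraints.

\section{Preliminaries}\label{sec:prelim}

In this section and the next, $X$ is a real Hilbert space with inner product $\rp{\cdot}{\cdot}$. A complex
Hilbert space is regarded as a real one through $\rp xy=\re\ip xy$. Analytic means real analytic.
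Submanifolds are analytic and embedded, but need not be closed. The range and nullspace of an operator $G$
are $R(G)$ and $N(G)$.

\subsection{The value function}

Let $A$ be a bounded selfadjoint operator on $X$ and let $F\subseteq X$ be closed and nonempty. Set
\[
f_u(x)=\rp{Ax}{x}-2\rp ux,\qquad v(u)=\inf_{x\in F}f_u(x).
\]
We call $(A,F)$ \emph{admissible} if $v$ is finite on $X$, and we assume this for the rest of the section.
Then $v$ is concave and upper semicontinuous, hence continuous. Let $\UU$ be the largest open set on which $v$
is analytic.

Put $\omega(r)=\min\{r,r^2\}$. Let $D$ be the set of those $u$ for which there are $x\in F$ and $\eps>0$ with
\begin{equation}\label{eq:growth}
f_u(y)\ge f_u(x)+\eps\,\omega(\|y-x\|)\qquad\text{for every }y\in F.
\end{equation}
In this case $x$ is the only minimizer and every minimizing sequence converges to it. We write $x=s(u)$.

\begin{lem}\label{lem:D}
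The set $D$ is dense in $X$ and contains $\UU$, and $s=-\frac12\nabla v$ on $\UU$. If $u,u'\in D$, $\eps$ is
as in \eqref{eq:growth} and $\|u'-u\|<\eps/2$, then
\begin{equation}\label{eq:calm}
\|s(u')-s(u)\|\le 2\eps^{-1}\|u'-u\|.
\end{equation}
In particular, $s$ is continuous on $D$.
\end{lem}

\begin{proof}
A lower semicontinuous function on a Hilbert space has a proximal subgradient at a dense set of points of its
domain \cite[Ch.~1, Thm.~3.1]{CLSW}. That is, for a dense set of $u$ there are $x\in X$ and $\eps>0$ such that
\begin{equation}\label{eq:prox}
v(u+d)\ge v(u)-2\rp dx-\eps^{-1}\|d\|^2\qquad\text{whenever }\|d\|\le\eps .
\end{equation}
This also holds at every $u\in\UU$, with $x=-\frac12\nabla v(u)$. For $y\in F$, \eqref{eq:prox} gives
\[
f_u(y)\ge v(u)+2\rp d{y-x}-\eps^{-1}\|d\|^2.
\]
Taking $d$ in the direction of $y-x$, with length $\eps\min\{1,\|y-x\|\}$, we get
$f_u(y)\ge v(u)+\eps\,\omega(\|y-x\|)$. So minimizing sequences converge to $x$. Hence $x\in F$,
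$f_u(x)=v(u)$, and \eqref{eq:growth} holds.

Finally, let $r=\|s(u')-s(u)\|$. From $f_{u'}(s(u'))\le f_{u'}(s(u))$ and \eqref{eq:growth} we obtain
$\eps\,\omega(r)\le2\|u'-u\|\,r$, which implies \eqref{eq:calm}.
\end{proof}

\begin{lem}\label{lem:manifold}
Let $M\subseteq F$ be a submanifold of $X$. Suppose that $D_M=\{u\in D:s(u)\in M\}$ is dense in a
neighbourhood of a point $u_0\in D_M$. Then $u_0\in\UU$, and $s$ maps every sufficiently small neighbourhood
of $u_0$ onto a neighbourhood of $s(u_0)$ in $M$.
\end{lem}

\begin{proof}
Let $\varphi$ be a local parametrization of $M$ with $\varphi(0)=s(u_0)$. By \eqref{eq:growth},
$f_{u_0}\circ\varphi$ has a critical point at $0$, and its Hessian $H$ there is positive and invertible. By
the implicit function theorem, for $u$ near $u_0$ the function $f_u\circ\varphi$ has exactly one critical
point $\xi(u)$ near $0$, and $\xi$ is analytic. Since $s$ is continuous, $s(u)=\varphi(\xi(u))$ for $u\in D_M$
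near $u_0$. By density, $v(u)=f_u(\varphi(\xi(u)))$ on a neighbourhood of $u_0$. Thus $u_0\in\UU$, and
$s=\varphi\circ\xi$ near $u_0$. The last assertion holds because $\xi'(u_0)=2H^{-1}\varphi'(0)^*$ is
surjective.
\end{proof}

\begin{defn}
A set $\Sigma\subseteq F$ is \emph{negligible} if $\{u\in D\setminus\overline\UU: s(u)\in\Sigma\}$ is nowhere
dense in $X$.
\end{defn}

Subsets and finite unions of negligible sets are negligible. Since $D$ is dense, $\UU$ is dense if and only if
$F$ itself is negligible.

\begin{lem}\label{lem:negl}
The following sets are negligible:
\begin{enumerate}[label=\roman*)]
\item every submanifold of $X$ contained in $F$;
\item every nonempty closed set $F'\subseteq F$ whose value function $u\mapsto\inf_{F'}f_u$ is analytic on an
open and dense set.
\end{enumerate}
\end{lem}

\begin{proof}
Item i) follows from Lemma~\ref{lem:manifold}. If $F'$ is not negligible, then by continuity the value
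functions of $F$ and $F'$ agree on a nonempty open set disjoint from $\UU$. This proves ii).
\end{proof}

\subsection{Zeros of quadratic maps}

Suppose now that $F=g^{-1}(0)$, where $g=(g_1,\dots,g_m)$,
\[
g_j(x)=q_j(x)-2\rp{b_j}x+\beta_j,\qquad q_j(x)=\rp{G_jx}x,
\]
and the $G_j$ are bounded and selfadjoint. Put $n_j(x)=G_jx-b_j$. For $\mu\in\RR^m$ write
$g_\mu=\sum_j\mu_jg_j$, and define $G_\mu$, $q_\mu$ and $n_\mu$ in the same way. Then
\begin{equation}\label{eq:taylor}
g_\mu(x+h)=g_\mu(x)+2\rp{n_\mu(x)}h+q_\mu(h).
\end{equation}
It follows that, for $x\in F$, $\lambda\in\RR^m$ and $u=Ax+n_\lambda(x)$,
\begin{equation}\label{eq:lagr}
f_u(y)-f_u(x)=\rp{(A+G_\lambda)(y-x)}{y-x}\qquad\text{for every }y\in F.
\end{equation}

For $x\in F$ define
\[
\Lambda(x)=\{\mu\in\RR^m:n_\mu(x)=0\},\qquad W_x=\{n_1(x),\dots,n_m(x)\}^\perp .
\]
The point $x$ is a \emph{regular} zero of $g$ if $\Lambda(x)=\{0\}$, and a \emph{singular} zero otherwise. The
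regular zeros form a submanifold which is open in $F$. So Lemmas~\ref{lem:D} and \ref{lem:manifold} give
\begin{equation}\label{eq:reg}
u\in D\ \text{ and }\ s(u)\text{ regular}\quad\Longrightarrow\quad u\in\UU.
\end{equation}

Let $x$ be singular and $c=\dim\Lambda(x)$, so that $W_x$ has codimension $m-c$. After a linear change of the
equations, $\Lambda(x)$ is spanned by the last $c$ coordinate vectors. Let $q^x:W_x\to\RR^c$ be the
restriction of $(q_j)_{j>m-c}$, and let $C_x\subseteq W_x$ be its zero set. For $t\ne0$, the condition
$x+tk\in F$ is equivalent to
\begin{equation}\label{eq:blow}
2\rp{n_j(x)}k+t\,q_j(k)=0\quad(j\le m-c),\qquad q_j(k)=0\quad(j>m-c).
\end{equation}

\begin{lem}\label{lem:curve}
Let $x$ be a singular zero of $g$.
\begin{enumerate}[label=\roman*)]
\item Let $k_0$ be a regular zero of $q^x$. There is an analytic curve $k(t)$ with $k(0)=k_0$ and
$x+tk(t)\in F$ for small $|t|$. Moreover, every point $x+tk\in F$ with $t\ne0$ small and $k$ close to $k_0$ is
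regular.
\item Suppose that $x=s(u)$, with $\eps$ as in \eqref{eq:growth}. Suppose also that the regular zeros of $q^x$
are dense in $C_x$, and that $C_x$ spans a dense subspace of $W_x$. Then there is $\lambda\in\RR^m$ such that
$u=Ax+n_\lambda(x)$ and
\[
\rp{(A+G_\lambda)k}k\ge\eps\|k\|^2\qquad\text{for every }k\in C_x.
\]
\end{enumerate}
\end{lem}

\begin{proof}
i) At $(t,k)=(0,k_0)$ the system \eqref{eq:blow} holds and its derivative with respect to $k$ is surjective.
The implicit function theorem gives the curve. The derivative stays surjective nearby, and for $t\ne0$ this
means that $x+tk$ is regular.

ii) Along each curve from i), $f_u$ has a minimum at $t=0$. Hence $Ax-u$ is orthogonal to the regular zeros of
$q^x$, and therefore to $W_x$. This gives $\lambda$. Now use \eqref{eq:growth} and \eqref{eq:lagr} with
$y=x+tk(t)$, divide by $t^2$ and let $t\to0$. The inequality follows for regular zeros, and then on $C_x$ by
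density.
\end{proof}

\section{Constraints with many negative squares}\label{sec:index}

We say that $g$, or its quadratic part $q=(q_1,\dots,q_m)$, satisfies the \emph{index condition} if for every
$\mu\ne0$ the form $q_\mu$ is negative definite on some real subspace of dimension $m$. For the constraints of
Problem~1 this says exactly that $m\le2\kappa$.

The first part of the next lemma is a quantitative form of the openness theorem in \cite[Ch.~20]{AS}. We give
a direct proof.

\begin{lem}\label{lem:index}
Let $q$ satisfy the index condition, with $m\ge1$, and let $C=q^{-1}(0)$. Then:
\begin{enumerate}[label=\roman*)]
\item there is a constant $c_0$ such that $\dist(x,C)\le c_0|q(x)|^{1/2}$ for every $x\in X$;
\item $C$ spans a dense subspace of $X$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $M$ with $|q(h)|\le M\|h\|^2$ for all $h$. By compactness of the unit sphere of $\RR^m$, there is
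$\theta>0$ such that each $q_\mu$ with $|\mu|=1$ satisfies $q_\mu(h)\le-\theta\|h\|^2$ on some subspace of
dimension $m$.

Given $x$ with $r=|q(x)|>0$, let $\mu=q(x)/r$. The requirement $\rp{G_\nu x}h=0$ for all $\nu\perp\mu$ consists
of $m-1$ linear conditions, so it is met by a unit vector $h$ in the subspace attached to $\mu$. Changing the
sign of $h$ if necessary, we have $p:=-\rp{G_\mu x}h\ge0$. Put $a=-q_\mu(h)\in[\theta,M]$. Splitting $q(x+th)$
into its components along $\mu$ and orthogonal to $\mu$, we obtain
\begin{equation}\label{eq:step}
|q(x+th)|^2\le(r-2pt-at^2)^2+M^2t^4\qquad\text{for every }t\in\RR.
\end{equation}

i) Let $\gamma=\theta^2/(\theta^2+M^2)$, and choose $t>0$ with $2pt+at^2=\gamma r$. Then
$t^2\le\gamma r/\theta$, and \eqref{eq:step} gives
\[
|q(x+th)|^2\le\big((1-\gamma)^2+M^2\gamma^2/\theta^2\big)r^2=(1-\gamma)r^2 .
\]
Iterating this step, we converge to a point of $C$. The total length of the steps is at most
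$(\gamma r/\theta)^{1/2}\sum_{n\ge0}(1-\gamma)^{n/4}$.

ii) Suppose that $e\ne0$ is orthogonal to $C$. By i), $\sup\{\rp ex:|q(x)|=1\}$ is finite, and we rescale $e$
so that it equals $1$. Then $\rp ex^2\le|q(x)|$ for all $x$. Choose $x_n$ with $|q(x_n)|=1$ and
$\rp e{x_n}\to1$, and let $h_n,p_n,a_n$ be as above. Passing to a subsequence, we may assume that
\[
\tau_n:=(1+p_n)^{-1}\to\tau,\qquad a_n\to a\ge\theta,\qquad \rp e{h_n}\to b.
\]
Apply \eqref{eq:step} to $x_n+t\tau_nh_n$. Since $\tau_np_n\to1-\tau$, in the limit we get
\[
(1+\tau bt)^4\le\big(1-2(1-\tau)t-a\tau^2t^2\big)^2+M^2t^4 .
\]
Hence $(1+\tau bt)^2\le1-2(1-\tau)t-a\tau^2t^2+O(t^4)$ as $t\to0$. The terms of first order give
$\tau b=\tau-1$, and those of second order give $\tau^2(b^2+a)\le0$. The second relation forces $\tau=0$,
which contradicts the first.
\end{proof}

\begin{prop}\label{prop:index}
Let $g$ satisfy the index condition, and suppose that $F=g^{-1}(0)$ is nonempty. Then the regular zeros are
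dense in $F$. If $(A,F)$ is admissible, the set $\{u\in D:s(u)\text{ is regular}\}$ is dense in $X$, and hence
so is $\UU$.
\end{prop}

\begin{proof}
The first assertion follows from the second with $A=I$. Indeed, $s(u)$ is then the point of $F$ nearest to
$u$, so $\|s(u)-x\|\le2\|u-x\|$ for every $x\in F$.

We prove the second assertion by induction on $m$. The case $m=0$ is contained in Lemma~\ref{lem:D}. Let
$m\ge1$ and let $O\subseteq X$ be open and nonempty.

We first show that $\dim\Lambda(s(u))<m$ for some $u\in D\cap O$. Otherwise $s(D\cap O)$ lies in the set
$Y=\{x\in F:\Lambda(x)=\RR^m\}$, which is a translate of the proper closed subspace $Y_0=\bigcap_jN(G_j)$. For
$x\in Y$ we have $F=x+q^{-1}(0)$, a union of lines through $x$. So Lemma~\ref{lem:index} ii) gives $u=As(u)$
for every $u\in D\cap O$. By Lemma~\ref{lem:manifold} there is $u\in\UU\cap O$. Take $d\ne0$ orthogonal to
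$Y_0$ with $u+d\in\UU\cap O$. Since $f_{u+d}-f_u$ is constant on $Y$, we have $s(u+d)=s(u)$. Applying $A$
gives $d=0$, a contradiction.

Fix $u\in D\cap O$ such that $x=s(u)$ has $c=\dim\Lambda(x)<m$. If $c=0$ we are done, so let $c\ge1$. Since
$W_x$ has codimension $m-c$, the map $q^x:W_x\to\RR^c$ satisfies the index condition. By induction its regular
zeros are dense in $C_x$, and by Lemma~\ref{lem:index} the set $C_x$ spans a dense subspace of $W_x$. Let
$\lambda$ be given by Lemma~\ref{lem:curve} ii), and put $B=A+G_\lambda$.

As $B$ is uniformly positive on $C_x$, the induction hypothesis applies in $W_x$ to the compression of $B$ and
the set $C_x$. It gives $d\in W_x$ and a regular zero $k_0$ of $q^x$ such that every minimizing sequence of
\[
\phi(k)=\rp{Bk}k-2\rp dk
\]
on $C_x$ converges to $k_0$.

For small $t>0$ choose $u_t=u+td_t\in D\cap O$ with $\|d_t-d\|\le t$, and write $s(u_t)=x+tk_t$. By
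\eqref{eq:calm} the vectors $k_t$ are bounded. By \eqref{eq:lagr},
\[
f_{u_t}(x+tk)-f_{u_t}(x)=t^2\big(\rp{Bk}k-2\rp{d_t}k\big)\qquad\text{whenever }x+tk\in F.
\]
Comparing $k_t$ with the curve $k(t)$ of Lemma~\ref{lem:curve} i), we find
$\limsup_{t\to0}\phi(k_t)\le\phi(k_0)$.

By \eqref{eq:blow}, $k_t$ lies within $O(t)$ of its projection onto $W_x$, and $q^x$ is $O(t)$ at this
projection. So Lemma~\ref{lem:index} i) gives $k_t'\in C_x$ with $\|k_t-k_t'\|\to0$. The points $k_t'$ are
minimizing for $\phi$ on $C_x$, and therefore $k_t\to k_0$. By Lemma~\ref{lem:curve} i), $s(u_t)$ is regular
for small $t$. This completes the induction, and $\UU$ is dense by \eqref{eq:reg}.
\end{proof}

\section{Problems with at most three constraints}\label{sec:three}

We begin with two lemmas which hold in any real Hilbert space. The first describes singular solutions that
disappear under a small change of the data.

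\begin{lem}\label{lem:indef}
Let $(A,F)$ be admissible, $u\in D$ and $x=s(u)$. If $\Lambda(x)=\RR\mu$ and $q_\mu$ is indefinite on $W_x$,
then $u\in\overline\UU$.
\end{lem}

\begin{proof}
A single indefinite form satisfies the index condition. By Lemma~\ref{lem:index} and
Proposition~\ref{prop:index}, we may apply Lemma~\ref{lem:curve} ii). It gives $\lambda$ such that
$u=Ax+n_\lambda(x)$ and the form $p(k)=\rp{(A+G_\lambda)k}k-\eps\|k\|^2$ is nonnegative on $C_x$.

We now repeat the Krein--\v Smul'jan argument in the real space $W_x$. If $q_\mu(a)=1$ and $q_\mu(b)=-1$, the
roots of $t\mapsto q_\mu(a+tb)$ are $\tau$ and $-1/\tau$ for some $\tau>0$. Hence
\[
(1+\tau^2)\big(p(a)+p(b)\big)=p(a+\tau b)+p(\tau a-b)\ge0 .
\]
So there is $\rho\in\RR$ with $-p(a)\le\rho\le p(b)$ for all such $a$ and $b$, and $p+\rho q_\mu\ge0$ on
$W_x$. Replacing $\lambda$ by $\lambda+\rho\mu$ does not change $n_\lambda(x)$. We may therefore assume that
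$B=A+G_\lambda$ satisfies $\rp{Bk}k\ge\eps\|k\|^2$ on all of $W_x$.

Let $x',y\in F$ lie within $\delta\le1$ of $x$, and set $u'=Ax'+n_\lambda(x')$. From
\[
0=g_j(y)-g_j(x')=2\,\rp{n_j(\tfrac12(x'+y))}{y-x'}
\]
we get $|\rp{n_j(x)}{y-x'}|\le\delta\|G_j\|\,\|y-x'\|$. Thus $\dist(y-x',W_x)=O(\delta)\|y-x'\|$. Fixing
$\delta$ small enough, we deduce from \eqref{eq:lagr} that
\begin{equation}\label{eq:near}
f_{u'}(y)-f_{u'}(x')=\rp{B(y-x')}{y-x'}\ge\tfrac\eps2\|y-x'\|^2 .
\end{equation}
In particular, $f_{u'}(x)\ge f_{u'}(x')$. If $x'$ is close enough to $x$, then $\|u'-u\|\le\eps\delta/4$. For
$y\in F$ with $\|y-x\|\ge\delta$, \eqref{eq:growth} then gives
\[
f_{u'}(y)-f_{u'}(x')\ge f_{u'}(y)-f_{u'}(x)\ge\tfrac{\eps\delta}2\|y-x\|\ge\tfrac{\eps\delta}4\|y-x'\| .
\]
Together with \eqref{eq:near}, this shows that $u'\in D$ and $s(u')=x'$. By Lemma~\ref{lem:curve} i) we may
let $x'$ tend to $x$ through regular zeros. Then $u'\to u$, and $u'\in\UU$ by \eqref{eq:reg}.
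\end{proof}

\begin{lem}\label{lem:rank}
If $m=3$ and $G_1,G_2$ have finite rank, then $g^{-1}(0)$ is a finite union of submanifolds.
\end{lem}

\begin{proof}
A real algebraic subset of a finite dimensional space is a finite union of submanifolds
\cite[Prop.~2.9.10]{BCR}. Write $X=X_0\oplus X_1$, where $\dim X_0<\infty$ and $g_1,g_2$ depend only on the
component in $X_0$. Their common zero set is a finite union of submanifolds $M_i\times X_1$.

Let $Y=\{x:n_3(x)\in X_0\}$, which is empty or a closed affine subspace. Outside $Y$ the derivative of $g_3$
along $X_1$ is nonzero. So each set $\{x\in(M_i\times X_1)\setminus Y:g_3(x)=0\}$ is a submanifold.

The operator $G_3$ maps the direction space of $Y$ into $X_0$. Hence, on $Y$, all three functions are
polynomials in finitely many continuous linear functionals. Their common zero set in $Y$ is then the product of
a finite dimensional algebraic set and a closed subspace.
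\end{proof}

\begin{prop}\label{prop:three}
Let $X=\HH$ be a complex Hilbert space and let $G_1,\dots,G_m$ be complex linear, with $m\le3$. If
$F=g^{-1}(0)$ and $(A,F)$ is admissible, then $\UU$ is dense.
\end{prop}

\begin{proof}
We show by induction on $m$ that $F$ is negligible. For $m=0$ this is Lemma~\ref{lem:negl} i). Let $m\ge1$.
The set of regular zeros is negligible by \eqref{eq:reg}.

\smallskip
\emph{Step 1: for each $\mu\ne0$, the set $F_\mu=\{x\in F:n_\mu(x)=0\}$ is negligible.}
Suppose that $x_0\in F_\mu$. Then $F_\mu=F\cap(x_0+N(G_\mu))$, and $g_\mu$ vanishes identically on
$x_0+N(G_\mu)$. So $F_\mu-x_0$ is defined by $m-1$ equations of the same kind in the complex Hilbert space
$N(G_\mu)$. If $P$ is the orthogonal projection onto this space, then
\[
f_u(x_0+h)=f_u(x_0)+\rp{PAh}h-2\rp{P(u-Ax_0)}h,\qquad h\in N(G_\mu).
\]
The map $u\mapsto P(u-Ax_0)$ is continuous, affine and open. By induction, the value function of $F_\mu$ is
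analytic on an open and dense set, and Lemma~\ref{lem:negl} ii) applies.

\smallskip
\emph{Step 2: if $x,y\in F$ and $\mu\in\Lambda(x)+\Lambda(y)$, then $g_\mu$ vanishes on the complex line
through $x$ and $y$.}
For $\mu\in\Lambda(x)$ and $\zeta\in\CC$, \eqref{eq:taylor} gives
\[
g_\mu(x+\zeta(y-x))=|\zeta|^2q_\mu(y-x)=|\zeta|^2g_\mu(y)=0.
\]
The case $\mu\in\Lambda(y)$ is symmetric, and $g_\mu$ is linear in $\mu$.

\smallskip
\emph{Step 3: the set $F'$ of singular zeros $x$ with $\dim\Lambda(x)\ge m-1$ is negligible.}
Otherwise there is a nonempty open set $O$, disjoint from $\overline\UU$, in which
$D'=\{u\in D\cap O:s(u)\in F'\}$ is dense. The set $\Sigma=s(D')$ is then not negligible.

Take $x\in\Sigma$ and a nonzero $\mu\in\Lambda(x)$. If $y\in\Sigma\setminus F_\mu$, then
$\Lambda(y)+\RR\mu=\RR^m$, so by Step~2 the line through $x$ and $y$ lies in $F$. In particular $q(y-x)=0$. By
Step~1 and the continuity of $s$, the set $\Sigma\setminus F_\mu$ is dense in $\Sigma$. Hence $q(y-x)=0$ for
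all $x,y\in\Sigma$. For $y_i\in\Sigma$ and real numbers $t_i$ with sum $1$, it follows that
\[
g\Big(\sum_it_iy_i\Big)=\sum_it_i\,g(y_i)-\sum_{i<l}t_it_l\,q(y_i-y_l)=0.
\]
So the closed real affine hull of $\Sigma$ is a submanifold contained in $F$. By Lemma~\ref{lem:negl} i),
$\Sigma$ is negligible, a contradiction.

\smallskip
This finishes the proof for $m\le2$. Let $m=3$. By Step~3 and Lemma~\ref{lem:indef}, it remains to treat
\[
F''=\{x\in F:\ \Lambda(x)=\RR\mu\text{ for some }\mu\ne0,\text{ and }q_\mu\text{ is semidefinite on }W_x\}.
\]
Let $E_x$ denote the complex span of $n_1(x),n_2(x),n_3(x)$.

\smallskip
\emph{Step 4: if $x,y\in F''$ and $\Lambda(x)=\RR\mu$, then $n_\mu(y)\in E_x$.}
This is trivial if $\Lambda(y)=\Lambda(x)$. Otherwise let $\Lambda(y)=\RR\nu$, complete $\mu,\nu$ to a basis
$\mu,\nu,\sigma$ of $\RR^3$, and put $h=y-x$. By Step~2,
\[
q_\mu(\zeta h)=0\quad\text{and}\quad\rp{n_\nu(x)}{\zeta h}=0\qquad\text{for every }\zeta\in\CC.
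\]
Choose $\zeta\ne0$ with $\rp{n_\sigma(x)}{\zeta h}=0$; this is where complex scalars are needed. Then $\zeta h$
belongs to $W_x$ and is neutral for $q_\mu$, which is semidefinite there. By the Cauchy--Schwarz inequality,
$G_\mu(\zeta h)$ is orthogonal to $W_x$, so it lies in $E_x$. Therefore $n_\mu(y)=G_\mu h\in E_x$.

\smallskip
\emph{Step 5: $F''$ is negligible.}
If $\Lambda(x)$ is the same for all $x\in F''$, this follows from Step~1. Otherwise, after a linear change of
the equations, there are $x_1,x_2\in F''$ with $n_1(x_1)=0$ and $n_2(x_2)=0$. By Step~4, $F''$ is contained in
the closed affine subspace
\[
Y=\{y:\ n_1(y)\in E_{x_1},\ n_2(y)\in E_{x_2}\}.
\]
Both $G_1$ and $G_2$ have finite rank on the direction space of $Y$. By Lemma~\ref{lem:rank}, applied in $Y$,
the set $F\cap Y$ is a finite union of submanifolds. It is negligible by Lemma~\ref{lem:negl} i).
\end{proof}

We can now return to the least squares problems.

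\begin{thm}\label{thm:main}
Assume that $m\le\max\{3,2\kappa\}$.
\begin{enumerate}[label=\roman*)]
\item Fix $z\in\EE$, and suppose that the infimum in Problem~1 is finite for every $w\in\KK$. Then Problem~1
has exactly one solution for every $w$ in an open and dense subset of $\KK$.
\item Suppose that the infimum in Problem~1$'$ is finite for all data. Then Problem~1$'$ has exactly one
solution for every $(w,x_0)$ in an open and dense subset of $\KK\times\HH$.
\end{enumerate}
On these sets the solution is an analytic function of the data, and every minimizing sequence converges to it
in norm.
\end{thm}

\begin{proof}
Put $A=T^\#T$ and $G_j=V_j^\#V_j$. Up to an additive constant, the objective of Problem~1 is $f_u(x)$ with
$u=T^\#w$. Similarly, Problem~1$'$ is the minimization of $f_u$ over $\CV$ with $u=T^\#(w-Tx_0)$. In both
cases $\UU$ is dense, by Proposition~\ref{prop:index} or Proposition~\ref{prop:three}.

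Since $T$ is injective with closed range, $T^\#$ is surjective. So the map from the data to $u$ is a bounded
linear surjection, and the preimage of $\UU$ is open and dense. The conclusions follow from
Lemma~\ref{lem:D}.
\end{proof}

\begin{rem}\label{rem:kernel}
The injectivity of $T$ cannot be dropped when $m=2$. Let $\HH=\CC^3$ and
\[
Ty=(2y_1,y_2),\qquad V_1y=(y_1,y_2),\qquad V_2y=(y_1,y_3),
\]
where each target is $\CC^2$ with $[(a,b),(a,b)]=|a|^2-|b|^2$. Then $T^\#T-2V_1^\#V_1-V_2^\#V_2=I$, so
Problem~1$'$ is always solvable. If $w\ne Tx_0$, then $y=0$ is not optimal on
$\CV=\{|y_1|=|y_2|=|y_3|\}$. The objective does not depend on $y_3$, so the set of solutions contains a
circle.
\end{rem}

\section{Sharpness of the condition}\label{sec:sharp}

Let $\pi_n=\pi_0/(1+n^2)$ for $n\in\mathbb Z$, normalized so that $\sum_n\pi_n=1$. Let $\HH_0$ be the Hilbert
space of two-sided complex sequences with $\|x\|^2=\sum_n\pi_n|x_n|^2<\infty$. The shift $(Sx)_n=x_{n+1}$ is
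bounded on $\HH_0$. For $\zeta$ in the unit circle $\TT$, the vector $k_\zeta=(\zeta^n)_{n\in\mathbb Z}$
satisfies $\|k_\zeta\|=1$ and $Sk_\zeta=\zeta k_\zeta$.

The map sending $u$ to the function $\zeta\mapsto\ip u{k_\zeta}=\sum_n\pi_nu_n\bar\zeta^{\,n}$ is an
isomorphism of $\HH_0$ onto the Sobolev space $H^1(\TT)$. In particular, the vectors $k_\zeta$ span a dense
subspace.

\begin{lem}\label{lem:flat}
The nonzero functions whose modulus attains its maximum on a whole arc are dense in $H^1(\TT)$.
\end{lem}

\begin{proof}
It suffices to approximate a trigonometric polynomial $\varphi$ with nonconstant modulus. Then $|\varphi|$
attains its maximum $M$ at finitely many points. For $0<t<M$, let $\varphi_t$ be the composition of $\varphi$
with the metric projection onto the closed disc of radius $t$. Then $|\varphi_t|$ attains its maximum on an
arc, $|\varphi_t-\varphi|\le M-t$, and $|\varphi_t'|\le|\varphi'|$ almost everywhere. Also,
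$\varphi_t'=\varphi'$ outside the set $\{|\varphi|\ge t\}$, whose measure tends to $0$ as $t\to M$. So
$\varphi_t\to\varphi$ in $H^1(\TT)$.
\end{proof}

\begin{example}[four constraints]\label{ex:four}
On $\HH=\HH_0$ define real valued Hermitian forms $q_1,\dots,q_4$ by
\[
q_1=\|Sx\|^2+\|x\|^2-|x_1|^2-|x_0|^2,\qquad q_2+iq_3=\ip{Sx}x-x_1\bar x_0,\qquad q_4=|x_0|^2-|x_1|^2 .
\]
For $\zeta\in\TT$ we have
\[
q_1-2\re\big(\bar\zeta(q_2+iq_3)\big)=\|Sx-\zeta x\|^2-|x_1-\zeta x_0|^2 .
\]
If $q(x)=0$, then $x_1=\zeta x_0$ for some $\zeta\in\TT$, and this identity gives $Sx=\zeta x$. Conversely,
$q(k_\zeta)=0$. Hence
\[
q^{-1}(0)=\bigcup_{\zeta\in\TT}\CC k_\zeta .
\]
The four forms are linearly independent. If $q_\mu$ is semidefinite, then $G_\mu$ annihilates every $k_\zeta$,
and so $\mu=0$. Thus every nontrivial combination has a negative square. Note also that $G_1$ is a Fredholm
operator.
\end{example}

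For more constraints, we add negative squares while keeping this curve isolated in the zero set.

\begin{example}[five or more constraints]\label{ex:five}
Let $m\ge5$ and $\ell=\lfloor(m-5)/2\rfloor$. Write the elements of
\[
\HH=\HH_0\oplus\CC\oplus\CC\oplus\CC^\ell\oplus\HH_0^{\,m-3}
\]
as $(x,a,b,y,h)$, with $h=(h_4,\dots,h_m)$. On $\HH_0$ consider the second inner product
\[
\ip x{x'}_*=\frac13\sum_n2^{-|n|}x_n\overline{x'_n}.
\]
It is represented by a compact operator, and $\|k_\zeta\|_*=1$. Let $p_4,\dots,p_m$ be the forms
\[
|a|^2-|b|^2,\qquad \im(a\bar x_0),\qquad \re(y_n\bar x_0),\quad \im(y_n\bar x_0)\quad(1\le n\le\ell),
\]
followed by the zero form if $m$ is even. With $\eta=10^{-3}$, define
\begin{align*}
q_1&=\|Sx\|_*^2+\|x\|_*^2-|a|^2-|b|^2-\eta|a-x_0|^2-\|y\|^2+\|h\|^2,\\
q_2+iq_3&=\ip{Sx}x_*-b\bar a,\\
q_j&=p_j+\eta\re\ip{h_j}x\qquad(4\le j\le m).
\end{align*}
All these forms vanish at the vectors $\gamma_\zeta=(k_\zeta,1,\zeta,0,0)$, $\zeta\in\TT$. The operator
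$G_1+G_4$ is Fredholm, since $q_1+q_4$ is a compact perturbation of $\|h\|^2+\eta\re\ip{h_4}x$.
\end{example}

\begin{lem}\label{lem:squares}
In Example~\ref{ex:five}, every $q_\mu$ with $\mu\ne0$ has at least $\ell+2=\lfloor(m-1)/2\rfloor$ negative
squares.
\end{lem}

\begin{proof}
Suppose that $\mu_j\ne0$ for some $j\ge4$. Consider the subspace on which $h_j=-t\mu_jx$ and all variables
other than $x$ and $h_j$ vanish. There $q_\mu$ is a compact perturbation of
$\mu_j^2(\mu_1t^2-\eta t)\|x\|^2$. For small $t>0$ it has infinitely many negative squares.

In the remaining case we can write
\[
q_\mu=\mu_1q_1-2\tau\re\big(\bar\zeta(q_2+iq_3)\big),\qquad \tau\ge0,\quad\zeta\in\TT.
\]
If $\mu_1<0$, this form is negative in the variable $h$. If $\mu_1=0$, it is negative on the span of the
sequences $x=e_{3n}+\zeta e_{3n+1}$, $n\in\mathbb Z$, where the $e_n$ are the coordinate sequences. In both
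cases there are infinitely many negative squares.

So let $\mu_1=1$. The variable $y$ splits off and contributes $\ell$ negative squares, and we need two more in
the variables $(x,a,b)$. If $\tau\le1$, take $x=0$, where the form equals
\[
-|b-\tau\zeta a|^2-(1-\tau^2+\eta)|a|^2 .
\]
If $\tau>1$, take $a=0$ and $x=x_0k_\zeta$, where it equals $(2-2\tau-\eta)|x_0|^2-|b|^2$. Both forms are
negative definite on $\CC^2$.
\end{proof}

\begin{lem}\label{lem:isolated}
In Example~\ref{ex:five}, every zero of $q$ sufficiently close to $\gamma_1$ is a multiple of some
$\gamma_\zeta$.
\end{lem}

\begin{proof}
After dividing by $x_0$, we may assume that
\[
x_0=1,\qquad\|x\|<2,\qquad\|x\|_*<2,\qquad\re a>\tfrac12,\qquad|b|>\tfrac12 .
\]
Put $r=2\eta\|h\|$. The equations $q_j=0$ for $j\ge4$ give $\sum_jp_j^2\le r^2$. Since $|a|+|b|>1$, this yields
\begin{equation}\label{eq:small}
(|a|-|b|)^2+(\im a)^2+\|y\|^2\le r^2 .
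\end{equation}
Define $\zeta\in\TT$ by $b\bar a=\zeta|ab|$, and let $d=\|Sx-\zeta x\|_*$. The equation
$q_1-2\re(\bar\zeta(q_2+iq_3))=0$ gives
\begin{equation}\label{eq:force}
d^2+\|h\|^2=\eta|a-1|^2+(|a|-|b|)^2+\|y\|^2\le\eta|a-1|^2+r^2 .
\end{equation}

It remains to estimate $|a-1|$. The number $|x_n-\zeta^n|$ is at most the sum of $|x_{l+1}-\zeta x_l|$ over
$0\le l<n$ if $n>0$, and over $n\le l<0$ if $n<0$. Young's convolution inequality on each half-line gives
\[
\|x-k_\zeta\|_*\le d\sum_{l\ge0}2^{-l/2}\le4d .
\]
From $q_2=q_3=0$ we have $\zeta|ab|=\zeta\|x\|_*^2+\ip{Sx-\zeta x}x_*$. Hence
$\big||ab|-1\big|\le3\cdot4d+2d=14d$. Together with \eqref{eq:small} and $\re a>0$, this gives
\[
|a-1|\le\big|a-|a|\big|+\big||a|-|ab|^{1/2}\big|+\big||ab|^{1/2}-1\big|\le2r+r+14d .
\]
Substituting in \eqref{eq:force},
\[
d^2+\|h\|^2\le392\eta\,d^2+(18\eta+1)\,4\eta^2\|h\|^2\le\tfrac12\big(d^2+\|h\|^2\big).
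\]
So $d=0$ and $h=0$. It follows that $x=k_\zeta$, $y=0$, $a=1$ and $b=\zeta$.
\end{proof}

\begin{thm}\label{thm:sharp}
For every $m\ge4$ there are operators $T,V_1,\dots,V_m$ as in the Introduction, acting on a separable Hilbert
space, with the following properties:
\begin{enumerate}[label=\roman*)]
\item $\kappa=\lfloor(m-1)/2\rfloor$, the operator $T^\#T$ is indefinite, and $[Ty,Ty]=\|y\|^2$ for every
$y\in\CV$;
\item the data for which Problem~1$'$ has uncountably many solutions are dense in a nonempty open subset of
$\KK\times\HH$, and the same holds in $\KK$ for Problem~1 with $z=0$.
\end{enumerate}
For $m=4$, Problem~1$'$ is solvable for all data, and the open sets in ii) are the whole spaces.
\end{thm}

\begin{proof}
Take the forms of Example~\ref{ex:four} or Example~\ref{ex:five}. In the first case write
$\gamma_\zeta=k_\zeta$. Every nontrivial combination has at least $\lfloor(m-1)/2\rfloor\ge1$ negative squares.
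Applying this to $\mu$ and $-\mu$ shows that it is indefinite.

The set of those $\mu$ for which $G_\mu$ is Fredholm is open and nonempty, so it contains a basis of $\RR^m$.
After changing the equations accordingly, each $G_j$ has closed range. Then $\EE_j=R(G_j)$ is a Krein space
for $[e,e']=\ip{G_je}{e'}$. The orthogonal projection $V_j:\HH\to\EE_j$ is surjective and $V_j^\#V_j=G_j$, so
$\CV=q^{-1}(0)$.

Let $\KK=\HH\times\EE_1$ with the inner product $\ip x{x'}+\rho[e,e']$, where $\rho>0$, and put
$Tx=(x,V_1x)$. Then $T$ is injective with closed range. The operator $T^\#T=I+\rho G_1$ is indefinite for large
$\rho$, and $[Ty,Ty]=\|y\|^2$ on $\CV$. Thus Problem~1$'$ asks for the points of $\CV$ nearest to
$u=T^\#(w-Tx_0)$. Problem~1 with $z=0$ is the case $x_0=0$. In both cases the map from the data to $u$ is
continuous, open and surjective, so it suffices to argue in terms of $u$.

Let $\Gamma=\bigcup_\zeta\CC\gamma_\zeta$ and $\hat u(\zeta)=\ip u{\gamma_\zeta}$. Since $\|\gamma_\zeta\|$ is
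constant, the points of $\Gamma$ nearest to $u$ are the vectors
\[
\frac{\hat u(\zeta)}{\|\gamma_\zeta\|^2}\,\gamma_\zeta,\qquad\text{where $\zeta$ maximizes $|\hat u|$ on $\TT$}.
\]
They always exist, and for $\hat u\ne0$ different maximizers give different points. The map $u\mapsto\hat u$ is
a bounded surjection onto $H^1(\TT)$, hence open. By Lemma~\ref{lem:flat}, a dense set of vectors $u$ have
uncountably many nearest points in $\Gamma$.

If $m=4$, then $\CV=\Gamma$. If $m\ge5$, every point of $\CV$ which is at least as close to $u$ as $\gamma_1$
lies within $2\|u-\gamma_1\|$ of $\gamma_1$. By Lemma~\ref{lem:isolated}, the nearest points in $\CV$ and in
$\Gamma$ coincide for all $u$ in a ball around $\gamma_1$. This proves ii) and the last assertion. Finally,
ii) and Theorem~\ref{thm:main} give $2\kappa<m$, so $\kappa=\lfloor(m-1)/2\rfloor$.
\end{proof}

Consequently, for integers $m\ge1$ and $k\ge0$, the conclusion of Theorem~\ref{thm:main} holds for all systems
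of $m$ constraints with $\kappa\ge k$ if and only if $m\le\max\{3,2k\}$.

\section{Independent data in the constraints}\label{sec:indep}

We now let $w,z_1,\dots,z_m$ vary independently. In finite dimension, the idea of perturbing both the objective
and the constraints goes back to Spingarn and Rockafellar \cite{SR}. The positivity assumption below is, for
$m=1$, one of the conditions for solvability in \cite[Thm.~4.10]{GMM}. We call $z$ \emph{feasible} if the
constraints of Problem~1 have a common solution.

\begin{thm}\label{thm:indep}
Let $m$ be arbitrary, and assume that $T^\#T+\sum_j\rho_jV_j^\#V_j$ is positive and invertible for some
$\rho\in\RR^m$. Then there are open sets $\mathcal M_0,\mathcal M_1\subseteq\KK\times\EE$ with dense union such
that Problem~1 is infeasible on $\mathcal M_0$ and has exactly one solution on $\mathcal M_1$. This solution
depends analytically on $(w,z)$.
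\end{thm}

\begin{proof}
As before, we put $A=T^\#T$ and work with $u=T^\#w$. We give each $\EE_j$ an associated Hilbert space
structure. Let $\NN_j$ be the set of neutral vectors of $\EE_j$, and let $\NN=\prod_j\NN_j$. A point $x$
satisfies the constraints if and only if $e=Vx-z\in\NN$, and then $n_j(x)=V_j^\#e_j$. Call $e\in\NN$
\emph{regular} if the vectors $V_j^\#e_j$ are linearly independent over $\RR$.

Since $\EE_j$ is complex and indefinite, $\NN_j\setminus\{0\}$ is a connected submanifold which spans $\EE_j$.
The real Gram determinant of the vectors $V_j^\#e_j$ is analytic. So either there are no regular points, or
they are dense in $\NN$.

\smallskip
\emph{Case 1: there are no regular points.}
Let $J=\{j:\dim\EE_j<\infty\}$. For $j\notin J$, the vector $V_j^\#e_j$ can be chosen outside any given finite
dimensional subspace, because $V_j^\#$ is injective. So the vectors $V_j^\#e_j$ with $j\in J$ are always
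dependent. Consider the map
\[
(x,(e_j)_{j\in J})\mapsto(V_jx-e_j)_{j\in J},\qquad
x\in\Big(\bigcap_{j\in J}N(V_j)\Big)^\perp,\quad e_j\in\NN_j\setminus\{0\},
\]
between finite dimensional manifolds. If $\sum_{j\in J}\mu_jV_j^\#e_j=0$ with $\mu\ne0$, then the nonzero
functional $z\mapsto\sum_{j\in J}\mu_j\re[z_j,e_j]$ annihilates the range of its derivative. Thus every point
is critical. By Sard's theorem the image is a null set, and being semialgebraic it is nowhere dense. Its
closure contains $(z_j)_{j\in J}$ for every feasible $z$. So Problem~1 is infeasible on an open and dense set.

\smallskip
\emph{Case 2: the regular points are dense.}
Let $u_0\in\HH$ and let $z^0$ be feasible. It suffices to find, arbitrarily close to $(u_0,z^0)$, a nonempty
open set on which the solution is unique and analytic.

For $(x,e)\in\HH\times\NN$ and $z=Vx-e$ we have $[V_jx,V_jx]=2\re[V_jx,z_j]-[z_j,z_j]$. So the hypothesis gives
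$\alpha,\beta>0$ with
\begin{equation}\label{eq:coercive}
\ip{Ax}x\ge\alpha\|x\|^2-\beta\|z\|^2\qquad\text{on }\HH\times\NN .
\end{equation}
For $\sigma>\beta$ and $p=(p',p'')\in\HH\times\EE$, we minimize
\[
\Phi_p(x,e)=f_{u_0}(x)+\sigma\|Vx-e-z^0\|^2-2\rp{p'}x-2\rp{p''}e
\]
over $\HH\times\NN$. By \eqref{eq:coercive}, the results of Section~\ref{sec:prelim} apply to this family. The
set $\HH\times\NN$ is a finite union of submanifolds, according to which components $e_j$ vanish. By
Lemmas~\ref{lem:D} and \ref{lem:manifold}, every ball around $0$ contains a nonempty open set of parameters $p$
for which \eqref{eq:growth} holds and whose minimizers fill an open subset of one of these submanifolds.

No component $e_j$ vanishes on that submanifold. Otherwise a small change of $p_j''$ would leave the minimizer
unchanged, while changing the derivative of $\Phi_p$ with respect to $e_j$. But this derivative is zero at any
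minimizer with $e_j=0$, since $\NN_j$ is a union of lines spanning $\EE_j$. We can therefore choose an
arbitrarily small $p$ whose minimizer $(\bar x,\bar e)$ satisfies \eqref{eq:growth} and has $\bar e$ regular.

Put $\bar z=V\bar x-\bar e$ and $\bar u=u_0+p'+V^*p''$. In the variables $(x,z)$,
\[
\Phi_p=f_{\bar u}(x)+\psi(z),\qquad\psi(z)=\sigma\|z-z^0\|^2+2\rp{p''}z .
\]
Compare the minimizer with a point that is feasible for $z^0$. By \eqref{eq:coercive} we get
$\sigma\|\bar z-z^0\|^2\le c_1(1+\|\bar z\|^2)$, where $c_1$ does not depend on $\sigma$ or on $\|p\|\le1$. So
$(\bar u,\bar z)$ is as close to $(u_0,z^0)$ as we wish, once $\sigma$ is large and $p$ is small.

Since $\bar e$ is regular, for $z$ near $\bar z$ the feasible points near $\bar x$ have an analytic
parametrization $x=\varphi(z,\xi)$, where $\xi\in W_{\bar x}$ and $\varphi(\bar z,0)=\bar x$. By
\eqref{eq:growth}, the function $\xi\mapsto f_{\bar u}(\varphi(\bar z,\xi))$ has a minimum at $0$ with positive
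invertible Hessian. Hence, for $(u,z)$ near $(\bar u,\bar z)$, the function $\xi\mapsto f_u(\varphi(z,\xi))$ is
strictly convex on a fixed small ball. It has a minimizer there, which is analytic in $(u,z)$.

To see that this minimizer is global, let $x$ be feasible for $z$ with $f_u(x)\le f_u(\varphi(z,0))$. The
growth condition for $\Phi_p$ gives
\[
\eps\,\omega(\|x-\bar x\|)\le f_{\bar u}(x)-f_{\bar u}(\bar x)+\psi(z)-\psi(\bar z)
\le2\|u-\bar u\|\,\|x-\bar x\|+o(1)
\]
as $(u,z)\to(\bar u,\bar z)$, where the last term does not depend on $x$. So all such $x$ lie in the
parametrized neighbourhood of $\bar x$ when $(u,z)$ is close to $(\bar u,\bar z)$. The local minimizer is
therefore the unique solution of Problem~1.
\end{proof}

\end{document}
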